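# Ghost penalties without subproblem multipliers: a short convergence proof for diminishing stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Facchinei, Kungurtsev, Lampariello and Scutari on diminishing stepsize methods for nonconvex constrained optimization. The penalty parameter is found by comparing the search direction with one explicit feasible point of the subproblem. Neither multipliers nor stability theory for the subproblems are needed. The argument also shows that the Hölder continuity hypothesis of the original theorem can be deleted.

*MSC:* 90C30, 90C60, 65K05.

## 1. Introduction

This note concerns the problem
$$
\underset{x}{\text{minimize}}\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad x\in K. \tag{P}
$$
The set $K\subseteq\mathbb R^n$ is nonempty, closed and convex. The functions $f,g_1,\dots,g_m$ may be nonconvex and have locally Lipschitz gradients on a neighborhood of $K$. Feasibility is not assumed. With $\alpha_+\triangleq\max\{0,\alpha\}$, the constraint violation and the penalty function are
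$$
v(x)\triangleq\max_i g_i(x)_+,\qquad W(x;\varepsilon)\triangleq f(x)+\frac1\varepsilon v(x).
$$

A Diminishing Stepsize Method (DSM) computes a direction $d(x^\nu)$ from a convex model of (P) and sets
$$
x^{\nu+1}=x^\nu+\gamma^\nu d(x^\nu),\qquad \gamma^\nu\in(0,1],\quad \gamma^\nu\to0,\quad \sum_\nu\gamma^\nu=\infty. \tag{1}
$$
Facchinei, Kungurtsev, Lampariello and Scutari [5, Theorem 1] analyzed this iteration for directions of the type introduced by Burke and Han [1, 2]. They proved that a bounded sequence of iterates has a generalized stationary limit point. They also proved that all limit points are KKT points, provided that all of them satisfy a constraint qualification and that $d(\cdot)$ is Hölder continuous on compact sets (their Assumption B). The function $W$ appears only in the analysis, and they call it a *ghost* penalty.

Their proof works with the KKT systems of the subproblems. It needs continuity of a parametric optimal value, a three-case study of Slater's condition, local boundedness of the multipliers, and outer semicontinuity of a moving normal cone. The extension to composite problems in [4] builds on the same tools. The shortest treatment of the subproblem known to us is in the recent stochastic analysis [3, Lemmas 2.3 and 2.4], which covers $K=\mathbb R^n$ with quadratic/linear models. It too proves continuity of the optimal value and of $d(\cdot)$, constructs uniform Slater points, and bounds the multipliers.

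Our contributions are:

(a) a proof of [5, Theorem 1], for general $K$ and general models, in which this theory is replaced by one convexity inequality and one passage to the limit (Propositions 1 and 2);

(b) the removal of Assumption B, and of the joint continuity of the model gradients, from the hypotheses.

Several ingredients are borrowed, and we prove each of them where it is used. The ghost penalty and its one-step estimate (7) come from [5]. Lemma 1 is the classical separation argument behind the Fritz John conditions; see [7]. The convex combination in Proposition 1 is the device behind Robinson's error bound [8]. The last step of the main proof is the argument of Khanh, Mordukhovich and Tran [6, Lemma 3.1 and Corollary 3.5] for unconstrained methods, which they trace to Kiwiel and to Burke and Lin. What we add is the observation that, thanks to identity (4), these elementary arguments suffice.

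Section 2 fixes the notion of stationarity, Section 3 treats the subproblem, and Section 4 proves the convergence theorem. Section 5, which that proof does not need, gives a brief derivation of the general complexity bound of [5].

## 2. Generalized Stationary Points

Let $N_K(x)$ be the normal cone to $K$ at $x$, and let $\nabla g$ be the matrix with columns $\nabla g_i$. Norms without a subscript are Euclidean. For $x\in K$ put
$$
M_0(x)\triangleq\{\xi\ge0:\ \xi_i\,(g_i(x)-v(x))=0\ \ \forall i,\quad 0\in\nabla g(x)\xi+N_K(x)\}.
$$
The next two definitions are those of [5].

**Definition 1.** A point $x\in K$ is *generalized stationary* for (P) if it is one of the following:

- a *KKT point*: $v(x)=0$, and some $\xi\ge0$ satisfies $\xi_ig_i(x)=0$ for all $i$ and $0\in\nabla f(x)+\nabla g(x)\xi+N_K(x)$;
- a *Fritz John point*: $v(x)=0$ and $M_0(x)\neq\{0\}$;
- an *external stationary point*: $v(x)>0$ and $M_0(x)\ne\{0\}$.

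**Definition 2.** The *extended Mangasarian–Fromovitz Constraint Qualification* (eMFCQ) at $x\in K$ is the condition $M_0(x)=\{0\}$.

Directly from the definitions,
$$
x\text{ is generalized stationary}\iff x\text{ is a KKT point, or the eMFCQ fails at }x. \tag{2}
$$

Every multiplier we need is supplied by the following lemma.

**Lemma 1.** *Let $x\in K$ and $\rho>0$. Let $h_j$ be finitely many real functions on $\{u:\|u\|_\infty<\rho\}$, differentiable at $0$, with $h_j(0)\le0$. Suppose that no $u\in K-x$ with $\|u\|_\infty<\rho$ makes all the $h_j(u)$ negative. Then some nonzero $\mu\ge0$ satisfies*
$$
\mu_jh_j(0)=0\ \ \forall j,\qquad 0\in\sum_j\mu_j\nabla h_j(0)+N_K(x).
$$

*Proof.* The set $I\triangleq\{j:h_j(0)=0\}$ is nonempty, as the choice $u=0$ shows. If some $u\in K-x$ had $\nabla h_j(0)^Tu<0$ for all $j\in I$, then $\tau u\in K-x$ would make every $h_j$ negative for small $\tau>0$. Hence the convex set
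$$
\{(\nabla h_j(0)^Tu)_{j\in I}:\ u\in K-x\}
$$
misses the open negative orthant. Separating the two sets gives a nonzero $(\mu_j)_{j\in I}\ge0$ with $\sum_{j\in I}\mu_j\nabla h_j(0)^Tu\ge0$ for all $u\in K-x$. Set $\mu_j=0$ for $j\notin I$. ∎

## 3. Direction Finding Subproblem

Fix $\lambda\in(0,1)$ and $0<\rho<\beta$. Let $\tilde f(d;x)$ and $\tilde g_i(d;x)$ be models of $f$ and $g_i$ at $x\in K$, and write $G(d;x)\triangleq\max_i\tilde g_i(d;x)$. The direction $d(x)$ solves
$$
\underset{d}{\text{minimize}}\ \tilde f(d;x)\quad\text{s.t.}\quad G(d;x)\le\kappa(x),\quad\|d\|_\infty\le\beta,\quad d\in K-x, \tag{P$_x$}
$$
where
$$
\kappa(x)\triangleq(1-\lambda)v(x)+\lambda\min\{G(d;x)_+:\ \|d\|_\infty\le\rho,\ d\in K-x\}\ \ge 0. \tag{3}
$$

The following conditions are in force throughout.

**Assumption A′.** *The models are defined on a neighborhood of $[-\beta,\beta]^n\times K$ and are differentiable in $d$, with gradient denoted by $\nabla_1$. Moreover:*

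- *(continuity) $\tilde f$ and the $\tilde g_i$ are jointly continuous in $(d,x)$;*
- *(convexity) there is $c>0$ such that, for all $x\in K$, the functions $\tilde f(\cdot\,;x)-\frac c2\|\cdot\|^2$ and $\tilde g_i(\cdot\,;x)$ are convex on $[-\beta,\beta]^n$;*
- *(consistency) $\nabla_1\tilde f(0;x)=\nabla f(x)$, $\ \tilde g_i(0;x)=g_i(x)$ and $\nabla_1\tilde g_i(0;x)=\nabla g_i(x)$ for all $x\in K$.*

Assumption A of [5] implies Assumption A′. Its items A3 and A8, the joint continuity of $\nabla_1\tilde f$ and $\nabla_1\tilde g_i$, have been left out.

### 3.1. Main properties of (P$_x$)

Let $p(x)$ be any minimizer of $G(\cdot\,;x)$, *without* the positive part, over the compact set $\{d\in K-x:\|d\|_\infty\le\rho\}$. Define
$$
s(x)\triangleq v(x)-G(p(x);x).
$$
Since $G(0;x)_+=v(x)$, we have $s(x)\ge0$. The minimum in (3) equals $(v(x)-s(x))_+$, so
$$
\theta(x)\triangleq v(x)-\kappa(x)=\lambda\min\{v(x),s(x)\}. \tag{4}
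$$
The function $\theta$ is the one used in [5]. It vanishes at every feasible point, whereas $s$ is positive wherever the eMFCQ holds, as we shall see.

**Proposition 1.** *For every $x\in K$, problem (P$_x$) has a unique solution $d(x)$, and*
$$
s(x)\Big[\nabla f(x)^Td(x)+\frac c2\|d(x)\|^2\Big]\le\theta(x)\big[\tilde f(p(x);x)-\tilde f(0;x)\big]. \tag{5}
$$

*Proof.* We omit the argument $x$. By (4), $\theta=ts$ for some $t\in[0,1]$. Convexity gives
$$
G(tp)\le(1-t)v+t(v-s)=\kappa,
$$
so $tp$ is feasible for (P$_x$). By compactness and strong convexity there is a unique solution $d$. Using in turn strong convexity, optimality of $d$, and convexity,
$$
\nabla f^Td+\frac c2\|d\|^2\le\tilde f(d)-\tilde f(0)\le\tilde f(tp)-\tilde f(0)\le t\,[\tilde f(p)-\tilde f(0)].
$$
Multiply by $s$. ∎

**Proposition 2.** *Let $y^k\in K$ and $y^k\to\hat x$.*

*(i) If $s(y^k)\to0$, the eMFCQ fails at $\hat x$.*

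*(ii) If $d(y^k)\to0$, then $\hat x$ is generalized stationary.*

*Proof.* Let $u\in K-\hat x$ with $\|u\|_\infty<\rho$ be arbitrary, and put $u^k\triangleq u+\hat x-y^k$. Then $u^k\in K-y^k$, $u^k\to u$, and $\|u^k\|_\infty<\rho$ for large $k$.

(i) By the definition of $s$, we have $G(u^k;y^k)\ge v(y^k)-s(y^k)$ for large $k$. In the limit, $G(u;\hat x)\ge v(\hat x)$. Lemma 1, applied to $h_i=\tilde g_i(\cdot\,;\hat x)-v(\hat x)$, yields a nonzero element of $M_0(\hat x)$.

(ii) Feasibility of $d(y^k)$ and $\kappa\ge0$ give
$$
0\le\theta(y^k)\le v(y^k)-G(d(y^k);y^k)_+\ \longrightarrow\ v(\hat x)-G(0;\hat x)_+=0.
$$
If $v(\hat x)>0$, then (4) forces $s(y^k)\to0$, and we conclude by (i) and (2).

Now let $v(\hat x)=0$. If $G(u;\hat x)<0$, then $u^k$ is feasible for (P$_{y^k}$) for large $k$, because $\kappa\ge0$. Hence $\tilde f(d(y^k);y^k)\le\tilde f(u^k;y^k)$, and in the limit $\tilde f(0;\hat x)\le\tilde f(u;\hat x)$. Lemma 1 therefore applies to
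$$
h_0=\tilde f(\cdot\,;\hat x)-\tilde f(0;\hat x),\qquad h_i=\tilde g_i(\cdot\,;\hat x).
$$
It gives a nonzero $(\mu_0,\mu)\ge0$ with $\mu_ig_i(\hat x)=0$ for all $i\ge1$ and
$$
0\in\mu_0\nabla f(\hat x)+\nabla g(\hat x)\mu+N_K(\hat x).
$$
So $\hat x$ is a KKT point if $\mu_0>0$, and a Fritz John point if $\mu_0=0$. ∎

## 4. Convergence of DSMs

The method of [5] is the following.

> **Algorithm 1.** Choose $x^0\in K$ and stepsizes as in (1). For $\nu=0,1,\dots$:
>
> (S.1) If $x^\nu$ is generalized stationary, stop.
>
> (S.2) Solve (P$_{x^\nu}$) to obtain $d^\nu\triangleq d(x^\nu)$.
>
> (S.3) Put $x^{\nu+1}=x^\nu+\gamma^\nu d^\nu$.

If the algorithm stops, its last iterate counts as the only limit point.

**Theorem 1.** *Under Assumption A′, the iterates of Algorithm 1 lie in $K$. Unless they are unbounded, both of the following hold.*

*(i) Some limit point is generalized stationary, and it is a KKT point if it satisfies the eMFCQ.*

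*(ii) If all limit points satisfy the eMFCQ, then all of them are KKT points.*

*Proof.* The point $x^{\nu+1}$ is a convex combination of $x^\nu$ and $x^\nu+d^\nu\in K$, so the iterates stay in $K$. If the algorithm stops, (i) and (ii) follow from (2). Let the sequence be infinite and bounded.

If the eMFCQ fails at some limit point, then (i) holds by (2) and (ii) is vacuous. We may thus assume the eMFCQ at every limit point. By (2), it suffices to show that every limit point is generalized stationary.

*Step 1: the change in $W$ over one iteration.* The closed convex hull $S\subseteq K$ of the iterates is compact. Let $L_f$ and $L_g$ be Lipschitz constants on $S$ for $\nabla f$ and for all the $\nabla g_i$, respectively. We use the descent lemma: if $\nabla\varphi$ is $L$-Lipschitz on $S$, then
$$
\varphi(y)\le\varphi(x)+\nabla\varphi(x)^T(y-x)+\tfrac L2\|y-x\|^2\qquad\forall x,y\in S.
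$$
Convexity and consistency of the models give
$$
g_i(x^\nu)+\nabla g_i(x^\nu)^Td^\nu\le\tilde g_i(d^\nu;x^\nu)\le\kappa(x^\nu), \tag{6}
$$
and therefore
$$
g_i(x^{\nu+1})\le(1-\gamma^\nu)v(x^\nu)+\gamma^\nu\kappa(x^\nu)+\tfrac{L_g}2(\gamma^\nu)^2\|d^\nu\|^2 .
$$
The right side is nonnegative, so it also bounds $v(x^{\nu+1})$. Its first two terms sum to $v(x^\nu)-\gamma^\nu\theta(x^\nu)$. Combining this with the descent lemma for $f$, we get for every $\varepsilon>0$
$$
W(x^{\nu+1};\varepsilon)-W(x^\nu;\varepsilon)\le\gamma^\nu\Big[\nabla f(x^\nu)^Td^\nu-\frac{\theta(x^\nu)}\varepsilon\Big]+\frac{(\gamma^\nu)^2}2\Big(L_f+\frac{L_g}\varepsilon\Big)\|d^\nu\|^2. \tag{7}
$$

*Step 2: the penalty parameter.* By boundedness and Proposition 2(i), no subsequence of $s(x^\nu)$ tends to zero. Hence there is $\sigma>0$ with $s(x^\nu)\ge\sigma$ for large $\nu$. Let $\Omega>0$ be an upper bound for the continuous function $\tilde f(d;x)-\tilde f(0;x)$ on $[-\rho,\rho]^n\times S$, and take $\varepsilon\triangleq\sigma/\Omega$. Then (5) gives, for large $\nu$,
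$$
\nabla f(x^\nu)^Td^\nu-\frac{\theta(x^\nu)}\varepsilon\le-\frac c2\|d^\nu\|^2. \tag{8}
$$
Since $\gamma^\nu\to0$, the right side of (7) is eventually at most $-\frac c4\gamma^\nu\|d^\nu\|^2$. As $W(\cdot\,;\varepsilon)$ is bounded below on $S$,
$$
\sum_\nu\gamma^\nu\|d^\nu\|^2<\infty. \tag{9}
$$

*Step 3: the limit points.* Suppose a limit point $\hat x$ is not generalized stationary. By Proposition 2(ii), there is $r>0$ such that $\|d(x)\|\ge r$ whenever $x\in K$ and $\|x-\hat x\|<r$. Let $J\triangleq\{\nu:\|x^\nu-\hat x\|<r\}$. By (9),
$$
\sum_{\nu\in J}\gamma^\nu\|d^\nu\|<\infty\qquad\text{and}\qquad\sum_{\nu\in J}\gamma^\nu<\infty .
$$
Choose $k$ with $\|x^k-\hat x\|<r/2$ and $\sum_{\nu\in J,\,\nu\ge k}\gamma^\nu\|d^\nu\|<r/2$. If $k,\dots,\ell\in J$, then
$$
\|x^{\ell+1}-\hat x\|\le\|x^k-\hat x\|+\sum_{\nu=k}^{\ell}\gamma^\nu\|d^\nu\|<r,
$$
so $\ell+1\in J$. Thus $J$ contains every $\nu\ge k$, which contradicts $\sum_\nu\gamma^\nu=\infty$. ∎

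**Remark 1.** Assumption B of [5] does not follow from the other hypotheses there, so Theorem 1 is strictly more general. Take $K=[-1,1]$, $\beta=1$, $f(x)=x^2/2$, $g\equiv\tilde g\equiv-1$ and $\tilde f(d;x)=xd+h(x)d^2/2$. Let $h:\mathbb R\to[1,2]$ be continuous but not Hölder continuous, with any exponent, on $[1/2,1]$. Assumption A of [5] holds, and the eMFCQ holds everywhere. Yet $d(x)=-x/h(x)$ is not Hölder continuous.

**Remark 2.** In the setting of (ii), the proof in [5] also shows $d^\nu\to0$. This too holds without Assumption B. Let $(x^\nu,d^\nu)\to(\hat x,\hat d)$ along a subsequence, and let $\xi$ be a KKT multiplier at $\hat x$. Since $v(\hat x)=0$, both $\kappa(x^\nu)$ and $\theta(x^\nu)$ tend to zero along the subsequence. From $\hat x+\hat d\in K$ and (6),
$$
\nabla f(\hat x)^T\hat d\ge-\xi^T\nabla g(\hat x)^T\hat d\ge\xi^Tg(\hat x)=0.
$$
On the other hand, (8) gives $\nabla f(\hat x)^T\hat d\le-\frac c2\|\hat d\|^2$. Hence $\hat d=0$.

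## 5. Iteration Complexity Analysis

Estimate (7) uses no constraint qualification and holds for any stepsizes in $(0,1]$. It leads quickly to the bound of [5, Theorem 2].

Let $K$ be bounded, and let $L_f$ and $L_g>0$ now be Lipschitz constants on $K$. Fix $\delta,\eta\in(0,1]$ and put
$$
a(x)\triangleq\nabla f(x)^Td(x)+\eta c\|d(x)\|^2,\qquad \Delta\triangleq f(x^0)-\min_Kf,\qquad \bar v\triangleq\max_Kv.
$$
Let $B>0$ be any upper bound for $a$ on $K$, for instance $\sqrt n\,\beta\max_K\|\nabla f\|+\eta cn\beta^2$. In this notation, the second method of [5] reads as follows.

> **Algorithm 2.** Choose $x^0\in K$ and $0<T_{-1}\le2L_g/\max\{L_f,\eta c\}$. For $\nu=0,1,\dots$:
>
> (S.1) Compute $d^\nu=d(x^\nu)$, and stop if $\|d^\nu\|\le\delta$.
>
> (S.2) If $T_{\nu-1}a(x^\nu)\le\theta(x^\nu)$, put $T_\nu=T_{\nu-1}$. Otherwise, stop if $\theta(x^\nu)\le\delta$, and put $T_\nu=\theta(x^\nu)/(2a(x^\nu))$ if not.
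>
> (S.3) Put $\gamma^\nu=\eta cT_\nu/(2L_g)$ and $x^{\nu+1}=x^\nu+\gamma^\nu d^\nu$.

**Theorem 2.** *Under Assumption A′ with $K$ bounded, the number of iterations completed by Algorithm 2 is at most*
$$
\frac{8L_g}{(\eta c)^2}\max\left\{\frac1{T_{-1}\delta^2}\Big(\Delta+\frac{v(x^0)}{T_{-1}}\Big),\ \frac{2B\Delta}{\delta^3}+\frac{4B^2\bar v}{\delta^4}\right\}=\mathcal O(\delta^{-4}).
$$

*Proof.* Suppose that iterations $0,\dots,N-1$ are completed, with $N\ge1$, and let $T\triangleq T_{N-1}$. By construction, $T_\nu$ is nonincreasing and
$$
a(x^\nu)\le\theta(x^\nu)/T_\nu,\qquad\gamma^\nu\le1,\qquad\gamma^\nu(L_f+L_g/T_\nu)\le\tfrac32\eta c .
$$
So (7) with $\varepsilon=T_\nu$ gives
$$
W(x^\nu;T_\nu)-W(x^{\nu+1};T_\nu)\ge\frac{\eta c}4\gamma^\nu\|d^\nu\|^2\ge\frac{(\eta c)^2}{8L_g}T\delta^2 .
$$
The same inequality holds for $U(x;\varepsilon)\triangleq W(x;\varepsilon)-\bar v/\varepsilon$, and $U$ cannot increase when $\varepsilon$ is reduced, because $v\le\bar v$. (A similar normalization is used for another purpose in [5, Section 6].) Summing over $\nu$,
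$$
N\,\frac{(\eta c)^2}{8L_g}T\delta^2\le U(x^0;T_{-1})-U(x^N;T)\le\Delta+\frac{v(x^0)-\bar v}{T_{-1}}+\frac{\bar v}T .
$$
If $T=T_{-1}$, this yields the first term of the maximum. Otherwise $T$ was produced by an update in (S.2), so $T>\delta/(2B)$. Dropping the nonpositive middle term then yields the second. ∎
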